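# ROBUST MULTIGRID WITH SHIFTED CHEBYSHEV SMOOTHING FOR ELLIPTIC OPTIMAL CONTROL, AND LOWER BOUNDS ON POLYGONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all-at-once multigrid methods for the piecewise linear discretization of an elliptic control problem with distributed control and observation. Let $\alpha$ be the regularization parameter, $h$ the mesh size, $m$ the (even) number of smoothing steps, and $\tau=\min(1,\alpha^{-1/4}h)$. Under full elliptic regularity, a pointwise Chebyshev smoother with an imaginary shift gives a two-grid contraction number of at most $Cm^{-2}e^{-cm\tau}$ in a weighted $L^2$-norm, for all $\alpha$ and $h$. The bound of Schöberl, Simon, and Zulehner for their Uzawa smoother is $C(1+\alpha^{-1/2}h^2)m^{-1/2}$. For $m$ above a fixed threshold, our bound extends to the W-cycle, and regularity of order $s\in(0,1]$ gives the V-cycle bound $Cm^{-s}e^{-cm\tau}$ in the energy norm, which is squared by post-smoothing. On polygons, for small $mh$ and cycles without post-smoothing, we prove lower bounds of the same form for every smoother, linear or not, that moves information across at most $m$ mesh layers.

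**Key words.** all-at-once multigrid, V-cycle, Chebyshev smoother, elliptic optimal control, robustness, lower bounds

**AMS subject classifications.** 65N55, 65N22, 65F10, 49M25

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded polyhedral Lipschitz domain with boundary $\Gamma$. Given $y_d\in L^2(\Omega)$ and $\alpha>0$, we seek the state $y$ and the control $u$ that minimize

$$\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2$$

under the constraint

$$-\Delta y+y=u\quad\text{in }\Omega,\qquad \partial y/\partial n=0\quad\text{on }\Gamma .$$

With the adjoint state $p=\alpha u$, the minimizer is determined by the reduced optimality system

$$(y,z)_{L^2}+(p,z)_{H^1}=(y_d,z)_{L^2},\qquad (y,q)_{H^1}-\alpha^{-1}(p,q)_{L^2}=0 \tag{1.1}$$

for all $z,q\in H^1(\Omega)$. We discretize both unknowns by continuous piecewise linear elements. An all-at-once multigrid method treats the two equations together. Our subject is the dependence of its contraction number on $\alpha$, on the mesh size $h$, and on the number $m$ of smoothing steps.

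Early analyses such as [3] use Fourier modes or a sufficiently fine coarsest mesh. Schöberl, Simon, and Zulehner [17, Theorem 4.2] avoided both. For an Uzawa smoother and under full elliptic regularity, they proved the two-grid bound

$$C\,(1+\alpha^{-1/2}h^2)\,m^{-1/2} \tag{1.2}$$

in the norm $(\|y\|_{L^2}^2+\alpha^{-1}\|p\|_{L^2}^2)^{1/2}$. They extended it to the W-cycle and noted that an inner linear solve in each smoothing step removes the dependence on $\alpha$. Takacs and Zulehner established robust W-cycle convergence for collective point smoothing [18] and under partial regularity [19].

The fastest decay in $m$ that we have found in the literature for arbitrary $\alpha$ and $h$ is due to Brenner, Liu, and Sung [8]. For Dirichlet conditions on convex domains, their W-cycle with $m$ pre- and $m$ post-smoothing steps has the energy norm rate $O(m^{-1})$, and an exponential rate if $\alpha<h^4$. Each of their smoothing steps contains an approximate reaction-diffusion solve. They leave the analysis of the V-cycle and of nonconvex domains open. Fourier results for complex-shifted systems are given in [13]. The nonsymmetric V-cycle theory in [15] requires orthogonal coarse grid corrections, whereas the Galerkin correction for (1.1) is oblique in the norms used here.

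We keep the discretization and the coarse grid correction of [17] and change the smoother. One step of the new smoother needs four real sparse matrix-vector products, compared with six in [17], and no eigenvalue computation. With $\tau=\min(1,\alpha^{-1/4}h)$ and constants independent of $\alpha$, $h$, and $m$, we prove the following.

- Under full regularity, for even $m$, and in the norm of (1.2), the two-grid contraction number is at most
$$C\,m^{-2}e^{-cm\tau}.\tag{1.3}$$
The same holds for the W-cycle if $m\ge m_0$ (Theorem 4.3).
- Under regularity of order $s\in(0,1]$ and for even $m\ge m_0$, the V-cycle has an energy norm contraction number of at most $Cm^{-s}e^{-cm\tau}$. With $m$ post-smoothing steps as well, the bound is $Cm^{-2s}e^{-cm\tau}$ (Theorem 5.3). On a polygon with largest interior angle $\vartheta$, the endpoint $s=\min(1,\pi/\vartheta)$ is admissible.
- On every polygon, if $mh$ is below a fixed constant, any cycle without post-smoothing whose smoother reaches over at most $m$ mesh layers has contraction numbers of at least $cm^{-2}e^{-Cm\tau}$ and $cm^{-s}e^{-Cm\tau}$ in the two norms, with this endpoint $s$ (Theorem 6.2).

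In the last setting the one-sided upper bounds are therefore optimal up to the values of the constants: the energy bound on all polygons, and (1.3) on convex ones. We do not compute $m_0$.

Several ingredients are known. The complex form of (1.1) is standard, see, e.g., [1]. Accelerated smoothing for positive definite problems is classical [2]. We use the fourth-kind Chebyshev polynomials, for which Lottes [14] proved an $O(m^{-2})$ V-cycle bound in the positive definite case under the full approximation property. Freund [11] studied polynomial methods for Hermitian matrices with an imaginary scalar shift. Our shift is not scalar, and we control the resulting nonnormal operators by the theorem of Crouzeix and Palencia [9]. The V-cycle proof uses the energy balance of Braess and Hackbusch [4] and a comparison with a positive definite problem in the spirit of [5]. Decay of the V-cycle rate under partial regularity was shown for scalar problems by Brenner [7].

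Section 2 introduces the complex formulation and the regularity assumption. Sections 3 and 4 treat the approximation and smoothing properties and prove (1.3). Section 5 is devoted to the V-cycle and Section 6 to the lower bounds. An appendix contains two lemmas on corner singularities.

## 2. Framework and basic estimates

Let $\mathcal T_0,\mathcal T_1,\dots$ be simplicial meshes obtained by uniform refinement. For $d=2$ this means joining edge midpoints. We assume that they are uniformly shape-regular, with all element diameters in $\mathcal T_k$ comparable to $h_k=2^{-k}h_0$, where $h_0$ is the mesh size of $\mathcal T_0$. Put

$$\omega=\alpha^{-1/2},\qquad \delta_k=\min(h_k,\alpha^{1/4}),\qquad \tau_k=\omega^{1/2}\delta_k=\min(1,\alpha^{-1/4}h_k).$$

Then $\delta_k\le\delta_{k-1}\le2\delta_k$. The letters $c$ and $C$ denote positive constants independent of $\alpha$, $k$, and $m$, and $\simeq$ denotes equivalence up to such constants.

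**The complex formulation.** From now on functions are complex-valued. Let $V=H^1(\Omega)$, and let $V_k\subset V$ be the piecewise linear space on $\mathcal T_k$. For $x=y+i\omega p$, system (1.1) is equivalent to

$$a(x,z)=i\omega\int_\Omega y_dz\quad\text{for all }z\in V,\qquad a(v,z)=\int_\Omega\nabla v\cdot\nabla z+(1+i\omega)vz .$$

The form $a$ is bilinear and symmetric. We write $\|\cdot\|_0$ for the $L^2$-norm and set

$$(v,z)_1=\int_\Omega\nabla v\cdot\nabla\bar z+(1+\omega)v\bar z,\qquad \|v\|_1^2=(v,v)_1,\qquad \|f\|_{-1}=\sup_{0\neq z\in V}\frac{|\int_\Omega fz|}{\|z\|_1}.$$

Up to scalar factors, $\|x\|_0$ and the energy norm $\|x\|_1$ are the norms $\|(y,p)\|_{0,k}$ and $\|(y,p)\|_X$ of [17]. Operator norms carry the same subscripts. We have

$$|a(v,z)|\le\|v\|_1\|z\|_1,\qquad \|v\|_1^2\le\sqrt2\,|a(v,\bar v)|,\qquad \|f\|_{-1}\le\omega^{-1/2}\|f\|_0. \tag{2.1}$$

Hence the problem $a(x,z)=\int_\Omega fz$, $z\in V$, has a unique solution $x=Tf$. Moreover, the Galerkin projection $\Pi_k:V\to V_k$ for $a$ satisfies

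$$\|\Pi_kv\|_1\le\sqrt2\,\|v\|_1,\qquad \|v-\Pi_kv\|_1\le\sqrt2\inf_{z\in V_k}\|v-z\|_1. \tag{2.2}$$

The $L^2$-projection $Q_k$ onto $V_k$ obeys the standard estimates [6]

$$\|Q_kv\|_{H^1}\le C\|v\|_{H^1},\qquad \|v-Q_kv\|_0\le Ch_k\|v\|_{H^1}. \tag{2.3}$$

Since also $\|v-Q_kv\|_0\le\omega^{-1/2}\|v\|_1$, we obtain, using duality for the second estimate,

$$\|Q_kv\|_1\le C\|v\|_1,\qquad \|f-Q_kf\|_{-1}\le C\delta_k\|f\|_0 . \tag{2.4}$$

**Regularity.** Our assumption concerns only the state equation. Let $0<s\le1$.

**Assumption (R$_s$).** For $f\in L^2(\Omega)$, the solution of $(y_f,z)_{H^1}=(f,z)_{L^2}$, $z\in V$, satisfies

$$\inf_{z\in V_k}\|y_f-z\|_{H^1}\le Ch_k^s\,\|y_f\|_{H^1}^{1-s}\|f\|_0^s\quad\text{for all }k.$$

Full regularity, $\|y_f\|_{H^2}\le C\|f\|_0$, is the assumption of [17] and implies (R$_1$). More generally, the estimate $\|y_f\|_{H^{1+s}}\le C\|f\|_{(H^{1-s})^*}$ implies (R$_s$) by interpolation. It holds on every Lipschitz domain for $s<1/2$, see [16]. On polygons, (R$_s$) holds with $s=\min(1,\pi/\vartheta)$, see Lemma A.2.

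**Lemma 2.1.** *Under (R$_s$), we have for all $f\in L^2(\Omega)$ and $v\in V$*

$$\|(I-\Pi_k)Tf\|_1\le C\delta_k^s\|f\|_{-1}^{1-s}\|f\|_0^s, \tag{2.5}$$

$$\omega^{1/2}\|v-\Pi_kv\|_0\le C\tau_k^s\|v-\Pi_kv\|_1. \tag{2.6}$$

*Proof.* Let $x=Tf$. Testing with $\bar x$ gives $\|x\|_1\le\sqrt2\|f\|_{-1}$ and, from the imaginary part, $\omega\|x\|_0\le\|f\|_0$. If $h_k>\omega^{-1/2}$, then (2.5) follows from (2.2) and the last inequality in (2.1).

Otherwise, (2.3) gives

$$\|x-Q_kx\|_1\le C\|x-Q_kx\|_{H^1}\le C\inf_{z\in V_k}\|x-z\|_{H^1}.$$

Since $x=y_{f-i\omega x}$ and $\|f-i\omega x\|_0\le2\|f\|_0$, (R$_s$) and (2.2) yield (2.5).

For $g=v-\Pi_kv$, Galerkin orthogonality, (2.5), and (2.1) give

$$\|g\|_0^2=a((I-\Pi_k)T\bar g,g)\le C\delta_k^s\,\omega^{(s-1)/2}\|g\|_0\|g\|_1,$$

which is (2.6). ∎

## 3. The multigrid method and the approximation property

A cycle on level $k\ge1$ consists of three stages.

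1. Apply $m$ smoothing steps, with total error propagation operator $S_k$.
2. Restrict the residual equation to $V_{k-1}$. Solve it exactly if $k=1$, and otherwise apply $\gamma$ cycles on level $k-1$ starting from zero. Add the result to the iterate.
3. Optionally apply $m'$ further smoothing steps, with operator $S_k'$. If this stage is omitted, put $S_k'=I$.

The error is propagated by

$$E_0=0,\qquad E_k=S_k'\,(I-\Pi_{k-1}+E_{k-1}^\gamma\Pi_{k-1})\,S_k. \tag{3.1}$$

The V-cycle has $\gamma=1$ and the W-cycle has $\gamma=2$. The two-grid operator without post-smoothing is $(I-\Pi_{k-1})S_k$.

Define $A_k:V_k\to V_k$ by $\int_\Omega(A_kv)z=a(v,z)$ for $z\in V_k$. For $v\in V_k$,

$$\Pi_kTA_kv=v,\qquad A_{k-1}\Pi_{k-1}v=Q_{k-1}A_kv,\qquad \|A_kv\|_{-1}\le C\|v\|_1 . \tag{3.2}$$

The identities follow from the definitions. The inequality follows from $\int_\Omega(A_kv)z=a(v,Q_kz)$, $z\in V$, and (2.4).

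**Theorem 3.1 (Approximation property).** *Assume (R$_s$). Let $v\in V_k$ and $g=v-\Pi_{k-1}v$. Then $g=(\Pi_k-\Pi_{k-1})TA_kv$, and*

$$\|(\Pi_k-\Pi_{k-1})Tf\|_1\le C\delta_k^s\|f\|_{-1}^{1-s}\|f\|_0^s\quad\text{for all }f\in L^2(\Omega), \tag{3.3}$$

$$|(g,z)_1|\le C\tau_k^s\|g\|_1\|z\|_1\quad\text{for all }z\in V_{k-1}. \tag{3.4}$$

*If $s=1$, then $\|g\|_0\le C\delta_k^2\|A_kv\|_0$.*

*Proof.* The formula for $g$ follows from (3.2), and (3.3) from (2.5) on levels $k$ and $k-1$. For $z\in V_{k-1}$ we have $a(g,\bar z)=0$, so $(g,z)_1=(1-i)\omega\int_\Omega g\bar z$. Now (2.6) gives (3.4). For $s=1$, (2.6) yields $\|g\|_0\le C\delta_k\|g\|_1$, and (3.3) yields $\|g\|_1\le C\delta_k\|A_kv\|_0$. ∎

## 4. The smoother and the smoothing property

We identify functions in $V_k$ with their nodal vectors. Let $K_k$ and $M_k$ represent the $H^1$- and $L^2$-inner products, so that the system matrix is $K_k+i\omega M_k$. Set

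$$D_k=(d+1)\operatorname{diag}(K_k+\omega M_k),\qquad t_k=\frac{d+2}2\max_l\frac{\omega(M_k)_{ll}}{(D_k)_{ll}} .$$

The element matrices are positive semidefinite of order $d+1$. The explicit element mass matrix gives $\frac12\operatorname{diag}M_k\le M_k\le\frac{d+2}2\operatorname{diag}M_k$, and scaling gives $(D_k)_{ll}\simeq\delta_k^{-2}(M_k)_{ll}$. Therefore, with a constant $\kappa\in(0,1)$,

$$K_k+\omega M_k\le D_k,\qquad \kappa t_kD_k\le\omega M_k\le t_kD_k,\qquad t_k\le1,\qquad t_k\simeq\tau_k^2. \tag{4.1}$$

Define polynomials by $W_{-1}=-1$, $W_0=1$, and $W_{j+1}(\lambda)=(2-4\lambda)W_j(\lambda)-W_{j-1}(\lambda)$. Then

$$W_j(\sin^2\theta)=\frac{\sin(2j+1)\theta}{\sin\theta}.$$

Their zeros are real, so $\nu_j=W_j(-it_k)\ne0$.

Let $m=2n\ge2$. A *sweep* for $(K_k+i\omega M_k)x=f$ starts from $x^{(-1)}=x^{(0)}$ and computes, for $j=0,\dots,n-1$,

$$x^{(j+1)}=x^{(j)}+\frac{\nu_{j-1}}{\nu_{j+1}}\bigl(x^{(j)}-x^{(j-1)}\bigr)+\frac{4\nu_j}{\nu_{j+1}}D_k^{-1}\bigl(f-(K_k+i\omega M_k)x^{(j)}\bigr). \tag{4.2}$$

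For $t_k=0$ these are the coefficients of [14]. *The smoother consists of two consecutive sweeps*, that is, of $m$ steps.

To describe $S_k$, we drop the level index and put

$$X=D^{-1}K,\quad Y=\omega D^{-1}M,\quad B=X+iY,\quad Z=B-itI,\quad N=m+1,\quad F=(W_n/N)^2.$$

By induction, the error after $j$ steps of (4.2) is $W_j(Z)/\nu_j$ times the initial error. Thus

$$S_k=F(Z)/F(-it). \tag{4.3}$$

The operators $X$ and $Y$ are self-adjoint for $(v,z)_D=\bar z^TDv$, with $0\le X\le I$ and $\kappa tI\le Y\le tI$. Since $(Bv,z)_D=a(v,\bar z)$,

$$\|v\|_D\simeq\delta_k^{-1}\|v\|_0,\qquad \|Bv\|_D\simeq\delta_k\|A_kv\|_0 . \tag{4.4}$$

In general $X$ and $Y$ do not commute. We therefore use the theorem of Crouzeix and Palencia [9]: for every polynomial $P$ and every bounded operator $H$ on a complex Hilbert space,

$$\|P(H)\|\le(1+\sqrt2)\sup_{\lambda\in\mathcal W(H)}|P(\lambda)|,\qquad \mathcal W(H)=\{(Hv,v):\|v\|=1\}. \tag{4.5}$$

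**Lemma 4.1.** *For $\lambda\in\mathbb C$, define $b=b(\lambda)\ge0$ by $\cosh2b=|\lambda|+|1-\lambda|$. Then*

$$|F(\lambda)|\le e^{2Nb},\qquad \sinh^2(Nb)\le N^2|\lambda F(\lambda)|\le e^{2Nb}. \tag{4.6}$$

*For $\lambda\in[0,1]$,*

$$0\le F(\lambda)\le1,\qquad N^2\lambda F(\lambda)\le\pi^2(1-F(\lambda)). \tag{4.7}$$

*Proof.* Write $\lambda=\sin^2\theta$. The identity $|\sin\theta|^2+|\cos\theta|^2=\cosh(2\operatorname{Im}\theta)$ shows that $b=|\operatorname{Im}\theta|$. Now (4.6) and $0\le F\le1$ on $[0,1]$ follow from

$$W_n(\lambda)=\sum_{j=-n}^ne^{2ij\theta},\qquad N^2\lambda F(\lambda)=\sin^2N\theta .$$

For the last inequality we may assume that $\theta$ is real and $\sin N\theta\ne0$. Two of the points $\theta+j\pi/N$, $0\le j<N$, lie within $\pi/N$ of $\pi\mathbb Z$, and at least one of them has $j\ne0$. The classical cosecant identity gives

$$\frac{N^2}{\sin^2N\theta}=\sum_{j=0}^{N-1}\frac1{\sin^2(\theta+j\pi/N)}\ge\frac1{\sin^2\theta}+\frac{N^2}{\pi^2}.$$

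Multiplication by $N^{-2}\sin^2N\theta$ finishes the proof. ∎

**Theorem 4.2 (Smoothing property).** *For all $\alpha>0$, $k\ge1$, even $m\ge2$, and $v\in V_k$,*

$$\|S_kv\|_0+m^2\delta_k^2\|A_kS_kv\|_0\le Ce^{-cm\tau_k}\|v\|_0 .$$

*Proof.* Let $\beta(r)=b(-ir)$, so that $\cosh2\beta(r)=r+\sqrt{1+r^2}$. For $0<r\le1$ we have $2\beta'\sinh2\beta\ge1$ and $\sinh^22\beta=2r(r+\sqrt{1+r^2})\le5r$. Hence

$$\beta(t)-\beta(r)\ge(\sqrt t-\sqrt r)/\sqrt5\qquad\text{for }0\le r\le t. \tag{4.8}$$

Put $\varrho=N\sqrt t\simeq m\tau_k$. By (4.8), $N\beta(t)\ge\varrho/\sqrt5$. Using $\sinh\xi\ge e^\xi\,\xi/(1+2\xi)$ for $\xi\ge0$, we obtain from (4.6)

$$|F(-it)|\ge\varrho^{-2}\sinh^2(N\beta(t))\ge(\sqrt5+2\varrho)^{-2}e^{2N\beta(t)} . \tag{4.9}$$

The numerical range of $Z$ in the $D$-inner product lies in the rectangle

$$0\le\operatorname{Re}\lambda\le1,\qquad -(1-\kappa)t\le\operatorname{Im}\lambda\le0 .$$

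The convex function $|\lambda|+|1-\lambda|$ attains its maximum at a vertex, so $b\le\beta((1-\kappa)t)$ on this rectangle. By (4.8),

$$2N\bigl(\beta(t)-\beta((1-\kappa)t)\bigr)\ge\kappa\varrho/\sqrt5 .$$

Thus (4.3), (4.5), (4.6), and (4.9) yield

$$\|S_k\|_D+N^2\|ZS_k\|_D\le C(1+\varrho)^2e^{-\kappa\varrho/\sqrt5}.$$

Finally, $N^2\|BS_k\|_D\le N^2\|ZS_k\|_D+\varrho^2\|S_k\|_D$. We absorb the powers of $\varrho$ into the exponential and apply (4.4). ∎

The two properties together give the counterpart of [17, Theorem 4.2].

**Theorem 4.3 (Two-grid and W-cycle convergence).** *Assume (R$_1$). For all $\alpha>0$, $k\ge1$, and even $m\ge2$,*

$$\|(I-\Pi_{k-1})S_k\|_0\le C\,m^{-2}e^{-cm\tau_k}.$$

*There is an $m_0$, independent of $\alpha$ and $k$, such that the W-cycle without post-smoothing satisfies $\|E_k\|_0\le Cm^{-2}e^{-cm\tau_k}$ for all even $m\ge m_0$.*

*Proof.* The first bound combines Theorems 3.1 and 4.2. Together with Theorem 4.2 it implies $\|\Pi_{k-1}S_k\|_0\le Ce^{-cm\tau_k}$. By (3.1) there is a constant $C_0$ with

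$$\|E_k\|_0\le C_0e^{-cm\tau_k}\bigl(m^{-2}+\|E_{k-1}\|_0^2\bigr).$$

If $m\ge2C_0$ and $\|E_{k-1}\|_0\le2C_0m^{-2}$, the bracket is at most $2m^{-2}$. Induction on $k$ proves the second bound. ∎

## 5. The V-cycle

In the V-cycle the coarse error is not squared, so we cannot afford to lose a constant factor on every level. The next lemma distinguishes two regimes. The smoother either decays exponentially or satisfies an energy inequality with a summable defect.

**Lemma 5.1.** *Let $w\in V_k$, $v=S_kw$, and $\varepsilon=m\tau_k$. If $\varepsilon>1$, then*

$$\|v\|_1+m\delta_k\|A_kv\|_0\le C_1e^{-c_1\varepsilon}\|w\|_1 \tag{5.1}$$

*with constants $c_1,C_1>0$. If $\varepsilon\le1$, then*

$$\|v\|_1^2+c\bigl(\|w-v\|_1^2+m^2\delta_k^2\|A_kv\|_0^2\bigr)\le(1+C\varepsilon)\|w\|_1^2. \tag{5.2}$$

*Proof.* If $\varepsilon>1$, then $\|w\|_0\le\omega^{-1/2}\|w\|_1\le m\delta_k\|w\|_1$. So (5.1) follows from Theorem 4.2 and $\|v\|_1^2\le\sqrt2\|A_kv\|_0\|v\|_0$.

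Let $\varepsilon\le1$. The operator $G=X+Y$ is $D$-self-adjoint, with $\kappa tI\le G\le I$ and $\|z\|_1^2=(Gz,z)_D$. By (4.7),

$$(1-F)^2+N^2\lambda F^2\le(1+\pi^2)(1-F^2)\quad\text{on }[0,1].$$

Expansion in eigenvectors of $G$ shows that $v^0=F(G)w$ satisfies

$$\|v^0\|_1^2+\frac{\|w-v^0\|_1^2+N^2\|Gv^0\|_D^2}{1+\pi^2}\le\|w\|_1^2 . \tag{5.3}$$

To compare $v$ with $v^0$, consider $\Phi(\zeta)=F(G+\zeta(Z-G))$ on the disc $|\zeta|\le\varepsilon^{-2}$. We have $\|Z-G\|_D\le2t\le C\varepsilon^2m^{-2}$. The numerical range of $G+\zeta(Z-G)$ therefore lies within $Cm^{-2}$ of $[0,1]$, where $b\le C/m$. Applying (4.5) and (4.6) to $F(\lambda)$ and $\lambda F(\lambda)$, and using $\|\zeta(Z-G)\|_D\le Cm^{-2}$, we get

$$\|\Phi(\zeta)\|_D+m^2\|G\Phi(\zeta)\|_D\le C .$$

The Schwarz lemma gives

$$\|F(Z)-F(G)\|_D+m^2\|G(F(Z)-F(G))\|_D\le C\varepsilon^2 .$$

The same argument for the scalar function $F(-i\zeta t)$ gives $|F(-it)-1|\le C\varepsilon^2$. Also $|F(-it)|\ge c$ by (4.9). Hence $z=v-v^0$ satisfies

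$$\|z\|_D+m^2\|Gz\|_D\le C\varepsilon^2\|w\|_D\le C\varepsilon^2t^{-1/2}\|w\|_1\le Cm\varepsilon\|w\|_1 .$$

Since $\|z\|_1^2\le\|Gz\|_D\|z\|_D$, it follows that $\|z\|_1+N\|Gz\|_D\le C\varepsilon\|w\|_1$. By the triangle inequality, (5.3) holds with $v$ in place of $v^0$ and with right-hand side $(1+C\varepsilon)^2\|w\|_1^2$. Finally,

$$c\,\delta_k\|A_kv\|_0\le\|Bv\|_D\le\|Gv\|_D+\sqrt2\,t\|v\|_D\le C\|Gv\|_D,$$

which proves (5.2). ∎

We now follow an error $w_k\in V_k$ down the hierarchy. For $j=k,\dots,1$ define

$$v_j=S_jw_j,\qquad w_{j-1}=\Pi_{j-1}v_j,\qquad g_j=v_j-w_{j-1}. \tag{5.4}$$

**Lemma 5.2.** *Assume (R$_s$). There is an $m_0$, independent of $\alpha$ and $k$, such that for even $m\ge m_0$*

$$\Bigl(\sum_{j=1}^k\|g_j\|_1^2\Bigr)^{1/2}+\Bigl\|\sum_{j=1}^kg_j\Bigr\|_1\le Cm^{-s}e^{-cm\tau_k}\|w_k\|_1 .$$

*Proof.* Choose $m_0\ge2$ with $\sqrt2C_1e^{-c_1m_0}\le1/2$. Put $v_0=0$, $r_j=A_jv_j$, and $\varepsilon_j=m\tau_j$. The levels $j\in\{1,\dots,k\}$ with $\varepsilon_j>1$ form an initial segment $1,\dots,J$, where $0\le J\le k$. For $J<j\le k$ we have $\delta_j=h_j$, and $\varepsilon_j$ halves from one level to the next. Thus $\sum_{J<j\le k}\varepsilon_j^s\le C$.

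*Step 1: energy balance on the fine levels.* For $j>J$ let

$$q_j^2=\|w_j-v_j\|_1^2+m^2\delta_j^2\|r_j\|_0^2,$$

and put $q_J=\|w_J\|_1$. Expanding $\|w_{j-1}+g_j\|_1^2$ and using (3.4) and (2.2), we find $\|w_{j-1}\|_1^2\le(1+C\tau_j^s)\|v_j\|_1^2$. With (5.2) this gives

$$\|w_{j-1}\|_1^2+cq_j^2\le(1+C\varepsilon_j^s)\|w_j\|_1^2\qquad(j>J).$$

The product of the factors on the right is bounded, so $\|w_j\|_1\le C\|w_k\|_1$ for $j\ge J$. Summing the inequalities then yields

$$\sum_{j=J}^kq_j^2\le C\|w_k\|_1^2. \tag{5.5}$$

*Step 2: the coarse levels.* For $1\le j\le J$, (5.1) and (2.2) give $\|w_{j-1}\|_1\le\sqrt2C_1e^{-c_1\varepsilon_j}\|w_j\|_1$. Since $\varepsilon_j\ge\min(m,2^{J-j})$, this factor exceeds $1/2$ on at most $1+\log_2m_0$ levels. Therefore $\|w_j\|_1\le C2^{j-J}\|w_J\|_1$. By (3.3), (3.2), and (5.1),

$$\|g_j\|_1\le C\|v_j\|_1^{1-s}(\delta_j\|r_j\|_0)^s\le Cm^{-s}e^{-c_1\varepsilon_j}\|w_j\|_1 .$$

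As $\varepsilon_j\ge\varepsilon_k$, we conclude that

$$\sum_{j=1}^J\|g_j\|_1\le Cm^{-s}e^{-c_1\varepsilon_k}\|w_k\|_1. \tag{5.6}$$

This proves the lemma if $J=k$. From now on $J<k$. Then $\varepsilon_k\le1$, and the exponential factor can be ignored.

*Step 3: splitting the residuals.* Put $f_J=r_J$ and $f_l=r_l-r_{l-1}$ for $l>J$. By (3.2),

$$f_l=(I-Q_{l-1})r_l+A_{l-1}(w_{l-1}-v_{l-1})\qquad(l>J).$$

We have $\|w_l-v_l\|_1+m\delta_l\|r_l\|_0\le Cq_l$ for all $l\ge J$, and $\|v_J\|_1\le Cq_J$. On level $J$ these bounds follow from (5.1), or from $v_0=0$ if $J=0$. We estimate $\|f_l\|_{-1}$ by the displayed formula, (2.4), and (3.2), and we estimate $\|f_l\|_0$ by its definition. With $q_{J-1}=0$, the result is

$$\|f_l\|_{-1}+m\delta_l\|f_l\|_0\le C(q_l+q_{l-1})\qquad(J\le l\le k).$$

For $j>J$ we have $g_j=\sum_{l=J}^j(\Pi_j-\Pi_{j-1})Tf_l$, and $\delta_j/\delta_l\le2^{1+l-j}$ in this sum. Hence (3.3) gives

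$$\|g_j\|_1\le Cm^{-s}\sum_{l=J}^j2^{-s(j-l)}(q_l+q_{l-1}).$$

Young's convolution inequality and (5.5) imply

$$\sum_{j=J+1}^k\|g_j\|_1^2\le Cm^{-2s}\|w_k\|_1^2. \tag{5.7}$$

Together with (5.6), this bounds the first term of the lemma.

*Step 4: the sum.* Let $z_j=g_1+\dots+g_j\in V_j$, with $z_0=0$. By (3.4),

$$\|z_j\|_1^2\le(1+C\tau_j^{2s})\|z_{j-1}\|_1^2+2\|g_j\|_1^2 .$$

Iterating over $j>J$ gives $\|z_k\|_1^2\le C\bigl(\|z_J\|_1^2+\sum_{j>J}\|g_j\|_1^2\bigr)$. Now apply (5.6) and (5.7). ∎

**Theorem 5.3 (V-cycle convergence).** *Assume (R$_s$), and let $m,m'\ge m_0$ be even, with $m_0$ from Lemma 5.2. For all $\alpha>0$ and $k\ge1$, the V-cycle without post-smoothing satisfies*

$$\|E_k\|_1\le C\,m^{-s}e^{-cm\tau_k}.$$

*With $m'$ post-smoothing steps it satisfies*

$$\|E_k\|_1\le C\,(mm')^{-s}e^{-c(m+m')\tau_k}.$$

*Proof.* Without post-smoothing, (3.1) gives $E_kw_k=\sum_jg_j$, and Lemma 5.2 applies.

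With post-smoothing, let $v_j',w_j',g_j'$ be generated by (5.4) from $w_k'\in V_k$, using $S_j'$. The operator $B$ is symmetric with respect to the bilinear form $a$, and so is every polynomial in $B$. By Galerkin orthogonality,

$$a(E_jw_j,w_j')=a(g_j+E_{j-1}w_{j-1},\,g_j'+w_{j-1}')=a(g_j,g_j')+a(E_{j-1}w_{j-1},w_{j-1}').$$

Therefore

$$a(E_kw_k,w_k')=\sum_{j=1}^ka(g_j,g_j'). \tag{5.8}$$

Choose $w_k'=\overline{E_kw_k}$. The claim follows from (2.1), the Cauchy–Schwarz inequality, and Lemma 5.2 applied to both sequences. ∎

## 6. Lower bounds for local smoothers

In this section $d=2$. We take zero data, so that the iterate equals the error. Distances between nodes are measured in the edge graph of $\mathcal T_k$, and $\phi_\xi$ is the hat function of the node $\xi$.

**Definition.** A map $\mathcal S:V_k\to V_k$, not necessarily linear, has *range $m$* if $\mathcal S(w)(\xi)=w(\xi)$ whenever $a(w,\phi_{\xi'})=0$ for all nodes $\xi'$ within distance $m$ of $\xi$.

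Our operator $S_k$ has range $m$. So do $m$ steps of collective Jacobi relaxation, or of GMRES with a pointwise preconditioner. For $m$ steps of the diagonal Uzawa smoother of [17], or of a Gauss–Seidel method with a bounded number of colors, the range is $O(m)$. Lexicographic Gauss–Seidel and smoothers with global inner solves, as in [8], are not covered.

A cycle that uses $\mathcal S$ and no post-smoothing maps $w$ to $\mathcal S(w)-z$ for some $z\in V_{k-1}$, regardless of how the coarse problem is treated. We construct errors that have zero residual on a large patch but are not coarse functions there.

**Lemma 6.1.** *There is a constant $c_*>0$ such that, for all $\alpha>0$ and $k,m\ge1$ with $mh_k\le c_*$, some nonzero $w\in V_k$ satisfies*

$$\|\mathcal S(w)-z\|_0\ge cm^{-2}e^{-Cm\tau_k}\|w\|_0,\qquad \|\mathcal S(w)-z\|_1\ge cm^{-1}e^{-Cm\tau_k}\|w\|_1$$

*for every $\mathcal S$ of range $m$ and every $z\in V_{k-1}$.*

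*Proof.* We omit the index on $h_k,\delta_k,\tau_k$. Inside a fixed triangle of $\mathcal T_0$, the nodes form a lattice with coordinates $j\in\mathbb Z^2$ and edge directions $(1,0)$, $(0,1)$, $(1,1)$. Place the origin at a node of $\mathcal T_{k-1}$ closest to the barycenter. If $c_*$ is small, the nodes with $|j|_\infty\le5m+1$ lie in the interior of the triangle.

Let $\gamma_1,\gamma_2,\gamma_3$ be the angles opposite the three directions, and let $\zeta$ be $(1+i\omega)/6$ times the area of one fine element. In an interior row of $K_k+i\omega M_k$, the off-diagonal entries are $-b_l$, where $b_l=\cot\gamma_l-\zeta$, and the row sum is $12\zeta$. Consequently,

$$v(j)=\exp\bigl(i\theta(j_1+j_2)+\mu(j_1-j_2)\bigr)$$

has zero residual if

$$b_1\cosh(\mu+i\theta)+b_2\cosh(\mu-i\theta)=b_1+b_2+6\zeta+2b_3\sin^2\theta . \tag{6.1}$$

We take $\theta=\theta_0/m$ with a small constant $\theta_0>0$ and solve for $\mu$. Since $\cot\gamma_1+\cot\gamma_2>0$ and $\operatorname{Re}\zeta\le Cc_*^2$, we have $|b_1+b_2|\ge c(1+|\zeta|)$ for small $c_*$. After division by $b_1+b_2$, equation (6.1) reads

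$$\cos\theta\cosh\mu+\kappa_1\sinh\mu=1+\kappa_2,\qquad |\kappa_1|\le C\theta,\quad |\kappa_2|\le C(m^{-2}+\tau^2).$$

For small $\theta_0$, the left-hand side equals $(1+O(\theta^2))\cosh(\mu+\mu_0)$, where $\tanh\mu_0=\kappa_1/\cos\theta$ and $\mu_0=O(\theta)$. It remains to solve $\cosh\xi=1+\kappa_3$ for $\xi=\mu+\mu_0$, where $|\kappa_3|\le C(m^{-2}+\tau^2)$. There is a solution with $|\operatorname{Im}\xi|\le\pi$, and it satisfies

$$|\kappa_3|=2|\sinh(\xi/2)|^2\ge2|\xi|^2/\pi^2 .$$

Thus (6.1) has a solution with

$$m|\mu|\le C(1+m\tau). \tag{6.2}$$

Define $w(j)=\min(1,5-|j|_\infty/m)\,v(j)$ for $|j|_\infty\le5m$, and $w=0$ at all other nodes. On $V_k$, the squared $L^2$-norm is equivalent to $h^2$ times the sum of the squared moduli of the nodal values. The squared $L^2$-norm of the gradient is equivalent to the corresponding sum of differences along edges. Using (6.2) and $\omega^{1/2}h=\tau h/\delta$, we obtain

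$$\|w\|_0\le Cmh\,e^{Cm\tau},\qquad \|w\|_1\le C(h/\delta)\,e^{Cm\tau}. \tag{6.3}$$

The residual of $w$ vanishes for $|j|_\infty\le4m-1$. Hence $\mathcal S(w)=v$ for $|j|_\infty\le m+1$. At least $m^2$ nodes with $|j|_\infty\le m$ have two odd coordinates. Each is the midpoint of a coarse edge in direction $(1,1)$, along which $z$ is linear. At such a node, $\tilde w=\mathcal S(w)-z$ satisfies

$$\bigl|2\tilde w(j)-\tilde w(j+(1,1))-\tilde w(j-(1,1))\bigr|=4\sin^2\theta\,|v(j)|\ge cm^{-2}e^{-Cm\tau}.$$

Squaring and summing shows that both $h^{-1}\|\tilde w\|_0$ and $\|\nabla\tilde w\|_0$ are at least $cm^{-1}e^{-Cm\tau}$. Since $1+\omega^{1/2}h\simeq h/\delta$, it follows that $\|\tilde w\|_1\ge c(h/\delta)m^{-1}e^{-Cm\tau}$. Comparison with (6.3) completes the proof. ∎

A re-entrant corner gives a stronger obstruction in the energy norm.

**Theorem 6.2 (Lower bounds).** *Let $\Omega$ be a polygon with largest interior angle $\vartheta$, and let $s=\min(1,\pi/\vartheta)$. There is a constant $c_*>0$ such that, for all $\alpha>0$ and $k,m\ge1$ with $mh_k\le c_*$, there are nonzero $w,w'\in V_k$ with*

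$$\|\mathcal S(w)-z\|_0\ge c\,m^{-2}e^{-Cm\tau_k}\|w\|_0,\qquad \|\mathcal S(w')-z\|_1\ge c\,m^{-s}e^{-Cm\tau_k}\|w'\|_1$$

*for every $\mathcal S$ of range $m$ and every $z\in V_{k-1}$.*

*Proof.* By Lemma 6.1, only the second inequality with $s<1$ remains. Write $h=h_k$, $\varepsilon=m\tau_k$, and $\sigma=1+i\omega$. If $\tau_k=1$, Lemma 6.1 suffices, because $m^{-1}\ge m^{-s}e^{-\varepsilon}$. So let $\tau_k=\omega^{1/2}h<1$.

*Step 1: a singular solution.* Use polar coordinates $(r,\varphi)$ at a corner with angle $\vartheta$, together with the cut-off $\eta$ and the radius $R_0$ from the appendix. Let $R=C_2mh$, with $C_2$ so large that all elements touching a node within distance $2m$ of the corner lie in $\{r\le R/2\}$. For small $c_*$ we have $R\le R_0$ and $m\le2^k$. Define

$$\Psi=\eta(r/R)\,r^s\cos(s\varphi)\sum_{j=0}^\infty r^{2j}\prod_{l=1}^j\frac{\sigma}{4l(l+s)}=\psi+\psi_1,$$

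where $\psi$ is the term $j=0$. For $r<R/2$, the function $\Psi\in V$ solves $-\Delta\Psi+\sigma\Psi=0$ with homogeneous Neumann conditions. Hence $w'=\Pi_k\Psi$ has zero residual at all nodes within distance $2m$ of the corner.

We have $|\sigma|^{1/2}R\le C(1+\varepsilon)$. Termwise differentiation bounds the derivatives of $\psi_1$ of order $l\le2$ by $Ce^{C_3\varepsilon}R^{s-l}$, for a constant $C_3>0$. Put $\beta=m^{s-1}e^{C_3\varepsilon}$. Lemma A.1 for $\psi$, standard interpolation for $\psi_1$, and (2.2) give

$$\|w'\|_1\le Ce^{C\varepsilon}(mh)^s,\qquad \|\Psi-w'\|_1\le C(1+\beta)h^s . \tag{6.4}$$

If $e^{C_3\varepsilon}\ge m^{(1-s)/2}$, or if $m$ is below a fixed constant, the function from Lemma 6.1 already proves the claim. We may thus assume that $m$ is large and that

$$\beta\le m^{-(1-s)/2},\qquad |\sigma|^{1/2}h\le Cm^{-1}\log m .$$

*Step 2: energy near the corner.* Let $U$ be the union of the triangles of $\mathcal T_{k-n}$ that contain the corner. Here $n\ge1$ is an integer to be fixed, and $m\ge2^n$. Below, $o(1)$ tends to zero as $m\to\infty$ for fixed $n$, uniformly in $k$ and $\alpha$.

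We have $\|\nabla\psi\|_{L^2(U)}\ge c2^{ns}h^s$ and $\|\nabla\psi_1\|_{L^2(U)}\le C2^n\beta h^s$. By (6.4),

$$\|\nabla w'\|_{L^2(U)}\ge\bigl(c2^{ns}-C-o(1)\bigr)h^s\ge h^s, \tag{6.5}$$

once we fix $n$ large enough and then take $m$ large. Moreover, $\|\Psi\|_{L^2(U)}\le C2^nmh^{1+s}$, and so

$$|\sigma|h\|w'\|_{L^2(U)}\le|\sigma|h\|\Psi\|_{L^2(U)}+|\sigma|^{1/2}h\|\Psi-w'\|_1=o(1)\,h^s . \tag{6.6}$$

*Step 3: distance from the coarse space.* All nodes of $U$ lie within distance $m$ of the corner. Thus $\tilde w=\mathcal S(w')-z$ equals $w'-z$ on $U$. Set

$$\Theta=\|\nabla\tilde w\|_{L^2(U)}+|\sigma|h\|w'\|_{L^2(U)}.$$

We detect the gradient jumps of $z$ with fine hat functions, a device from a posteriori analysis, cf. [10]. Let $E$ be an edge of $\mathcal T_{k-1}$ in $U$ that is either interior to $U$ or lies on a side of the corner. The fine hat function $\phi$ of its midpoint is supported in $U$ and vanishes on all other coarse edges. Integration by parts and $a(w',\phi)=0$ give

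$$\frac{|E|}2\bigl|[\partial_nz]_E\bigr|=\Bigl|\int_U\nabla z\cdot\nabla\phi\Bigr|=\Bigl|\int_U\nabla\tilde w\cdot\nabla\phi+\sigma w'\phi\Bigr|\le C\Theta .$$

Here $[\partial_nz]_E$ is the jump of the normal derivative, or the normal derivative itself on $\Gamma$.

Tangential derivatives do not jump, and $U$ consists of a fixed number of coarse triangles connected through edges. Hence $\nabla z$ varies by at most $C\Theta/h$ over $U$. Its normal components on the two sides of the corner are at most $C\Theta/h$. The two normals are linearly independent, since $\pi<\vartheta<2\pi$. Therefore $|\nabla z|\le C\Theta/h$ on $U$, and $\|\nabla w'\|_{L^2(U)}\le C\Theta$.

Now (6.5) and (6.6) imply $\|\tilde w\|_1\ge ch^s$ for large $m$. The first estimate in (6.4) finishes the proof. ∎

**Remark 1.** Theorem 6.2 says nothing about arbitrary pairs of pre- and post-smoothers. For our own V-cycle with $m'=m$, however, it shows that the exponent $2s$ in Theorem 5.3 cannot be improved uniformly in $\alpha$. Fix $k$ and $m$ with $mh_k\le c_*$. All operators and the energy norm extend continuously to $\omega=0$, where the operators are real and $a(v,\bar v)=\|v\|_1^2$. There, (5.8) with $w_k'=\bar w_k$ gives $\|E_k\|_1\ge\|(I-\Pi_{k-1})S_k\|_1^2$. Hence $\lim_{\alpha\to\infty}\|E_k\|_1\ge cm^{-2s}$.

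## Appendix

Let $\Omega$ be a polygon. Choose $R_0>0$ such that the discs of radius $R_0$ about the corners are disjoint and meet $\Omega$ in sectors. At each corner, $(r,\varphi)$ are polar coordinates with $\varphi$ measured from one of its sides. Let $\eta$ be a smooth function with $\eta=1$ on $[0,1/2]$ and $\eta=0$ on $[1,\infty)$, and let $I_k$ denote nodal interpolation.

**Lemma A.1.** *At a corner with angle $\pi/\lambda>\pi$, let $\psi=\eta(r/R)\,r^\lambda\cos(\lambda\varphi)$ with $0<R\le R_0$. Then, with $C$ independent of $R$,*

$$h_k^{-1}\|\psi-I_k\psi\|_0+\|\psi-I_k\psi\|_{H^1}\le Ch_k^\lambda .$$

*Proof.* The derivatives of $\psi$ of order $l\le2$ are bounded by $Cr^{\lambda-l}$. On the elements touching the corner, $\psi$ and $I_k\psi$ each contribute at most $Ch_k^\lambda$. On the other elements $r\ge ch_k$, and the $H^2$ interpolation estimate bounds their contribution by

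$$Ch_k\Bigl(\int_{ch_k}^\infty r^{2\lambda-3}\,dr\Bigr)^{1/2}\le Ch_k^\lambda .$$

This proves the claim. ∎

**Lemma A.2.** *On a polygon with largest interior angle $\vartheta$, Assumption (R$_s$) holds with $s=\min(1,\pi/\vartheta)$.*

*Proof.* Let $\psi_j$ be the functions of Lemma A.1 with $R=R_0$ at the re-entrant corners, with exponents $\lambda_j\ge s$. By the regularity theory on polygons [12, Chapter 4],

$$y_f=y_0+\sum_j\gamma_j\psi_j,\qquad \|y_0\|_{H^2}+\sum_j|\gamma_j|\le C\|f\|_0 .$$

Let $f\neq0$ and $\varrho=\|y_f\|_{H^1}/\|f\|_0\le1$. We must bound the approximation error by $C(h_k/\varrho)^s\|y_f\|_{H^1}$. If $h_k\ge\varrho$, take $z=0$.

Otherwise, consider the sector of radius $\varrho R_0/2$ at the $j$th corner. By homogeneity, the $L^2$-distance of $\nabla\psi_j$ from the constant vector fields on this sector equals $c\varrho^{\lambda_j}$. By Poincaré's inequality, the corresponding distance for $\nabla y_0$ is at most $C\varrho\|f\|_0=C\|y_f\|_{H^1}$. Hence $|\gamma_j|\varrho^{\lambda_j}\le C\|y_f\|_{H^1}$. Lemma A.1 now gives

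$$\|y_f-I_ky_f\|_{H^1}\le C\Bigl(\frac{h_k}\varrho+\sum_j\Bigl(\frac{h_k}\varrho\Bigr)^{\lambda_j}\Bigr)\|y_f\|_{H^1}\le C\Bigl(\frac{h_k}\varrho\Bigr)^s\|y_f\|_{H^1},$$

as required. ∎
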